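# A Sine-Squared Law for Quantum Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a quantum agent can identify the best arm of a bandit with $n$ calls to the reward oracle, in the model of Casalé, Di Molfetta, Kadri and Ralaivola. Suppose that the means are known up to their order and that no single arm dominates the difficulty of the instance. Then the optimal success probability is $\sin^2(\min\{2n/C,\pi/2\})+o(1)$, where
$$C=\sqrt{a^*\sum_{x\ne x^*}\frac{1-a_x}{(a^*-a_x)^2}}+\sqrt{(1-a^*)\sum_{x\ne x^*}\frac{a_x}{(a^*-a_x)^2}},$$
$a_x$ is the mean of arm $x$, and $a^*$ is the best mean. We prove that no algorithm does better, and we attain the bound by a variant of amplitude amplification with two additional qubits. If the best mean is only known to lie in a set separated from the other means by a fixed gap, the same law holds with $C$ given by two trace norms. It is then attained without knowledge of the other means.

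## 1. Introduction

An agent that must choose among $N$ actions, and can learn their values only by trying them, faces the best arm identification (BAI) problem. Classically, the number of trials it needs is governed by $H_1=\sum_{x\ne x^*}\Delta_x^{-2}$, where $\Delta_x=a^*-a_x$ (Audibert et al., 2010).

For the simplest such problem, the search for one marked item, the quantum answer is known exactly. After $n$ queries the algorithm of Grover (1996) succeeds with probability about $\sin^2(2n/\sqrt N)$, and until this reaches 1 no algorithm does better (Zalka, 1999). Casalé et al. (2020) carried amplitude amplification over to bandits. Their algorithm, QBAI, recommends the best arm with probability $a^*/\sum_x a_x$. They asked whether the error can be made arbitrarily small, and whether amplitude amplification is optimal for bandits as it is for search.

Other work gives orders of magnitude. Wang et al. (2021) answered the first question with $\tilde O(\sqrt{H_1})$ queries and proved a lower bound that matches up to polylogarithmic factors. For a fixed gap around a known threshold, $O(\sqrt N)$ queries suffice (Høyer et al., 2003). Bae (2026) obtains the optimal worst-case order for approximate selection. Sharp constants have been studied when a single action–state pair is rewarded, which is partial search (Grover and Radhakrishnan, 2005; Zhang et al., 2026). They are also known for the Las Vegas complexity of some primitives, including a threshold test on one arm (Belovs and Jeffery, 2025; Dubus et al., 2026). None of these results gives the optimal success probability of a general bandit at a given budget.

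This paper supplies the counterpart of Zalka's theorem, through two results: i) the optimal success probability at every budget when the means are known up to their order, with an explicit error term, and ii) the same law for an unknown best mean and a fixed gap. In particular, QBAI is not optimal in Zalka's sense.

Section 2 fixes the model. Section 3 proves a bound on all algorithms, and Section 4 describes the form of amplitude amplification that meets it. Section 5 derives the two theorems and compares them with QBAI, and Section 6 concludes.

## 2. Best Arm Identification with Quantum Oracles

### 2.1 The Model

A bandit has a set $X$ of $N\ge2$ arms, a finite set $Y$ of internal states, laws $\nu_x$ on $Y$, and a reward function $f:X\times Y\to\{0,1\}$. Arm $x$ has mean $a_x=\sum_y\nu_x(y)f(x,y)$, and the best arm $x^*$ is unique. The agent has access to two unitaries:
$$O_e|x,0\rangle=|x\rangle|\psi_x\rangle\ \text{ with }|\langle y|\psi_x\rangle|^2=\nu_x(y),\qquad O_f|x,y\rangle=(-1)^{f(x,y)}|x,y\rangle .$$

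An *$n$-round algorithm* makes at most $n$ calls to $O_f$, possibly controlled, and ends by measuring its action register. It may use any workspace. It may call $O_e^{\pm1}$ any number of times, provided that this number is bounded independently of $Y$. Our algorithms make at most $2n+1$ such calls, as QBAI does.

Let $\mathbf b=(b_1,\dots,b_{N-1})$ be a list of means and $S$ a set of larger means. Consider all bandits whose best mean lies in $S$ and whose other means are $\mathbf b$ in some order. We write $P_n(S,\mathbf b)$ for the supremum, over $n$-round algorithms, of the worst-case success probability on these bandits. The algorithm may depend on $S$ and $\mathbf b$.

We will compare $P_n$ with
$$\sigma(z)=\sin^2(\min\{2z,\pi/2\}).$$
Uniformly in $z\ge0$, we have $\sigma((1+\eta)z)=\sigma(z)+O(|\eta|)$. Outside Section 5.2, implied constants are absolute unless stated otherwise.

### 2.2 The Hardness of an Instance

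Put $\theta(a)=\arcsin\sqrt a$. For $0\le b<a\le1$, define
$$u(a,b)=\frac{\sqrt{a(1-b)}}{a-b},\qquad v(a,b)=\frac{\sqrt{(1-a)b}}{a-b}.$$
With $\alpha=\theta(a)$ and $\beta=\theta(b)$, we have $a-b=\sin^2\alpha\cos^2\beta-\cos^2\alpha\sin^2\beta$. Hence
$$\begin{pmatrix}u&v\\v&u\end{pmatrix}=\begin{pmatrix}\sin\alpha\cos\beta&-\cos\alpha\sin\beta\\-\cos\alpha\sin\beta&\sin\alpha\cos\beta\end{pmatrix}^{-1},\qquad u+v=\frac1{\sin(\alpha-\beta)}.\tag{1}$$
For any $\rho>0$, summing a geometric series gives
$$u=\sum_{j\text{ even}}\mathbf t_a(j)\mathbf w_b(j),\qquad v=\sum_{j\text{ odd}}\mathbf t_a(j)\mathbf w_b(j),\tag{2}$$
where $j\ge0$ and
$$\mathbf t_a(j)=\frac{(\rho\cot\alpha)^j}{\sin\alpha},\qquad \mathbf w_b(j)=\frac{(\rho^{-1}\tan\beta)^j}{\cos\beta}.$$
These factors are nonnegative. The first is nonincreasing in $a$ and the second is nondecreasing in $b$.

For a given instance, write $u_x=u(a^*,a_x)$ and $v_x=v(a^*,a_x)$, and set
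$$U^2=\sum_{x\ne x^*}u_x^2,\qquad V^2=\sum_{x\ne x^*}v_x^2,\qquad C=U+V,\qquad m=\max_{x\ne x^*}(u_x+v_x).$$
The sum $\sum_{x\ne x^*}(u_x+v_x)^2$ lies between $C^2/2$ and $C^2$, and $m^2\ge1$ is its largest term. So $m/C$ is small exactly when no arm dominates this sum.

## 3. A Limit on All Quantum Agents

The argument follows the angle between two runs of an algorithm, as in proofs of Zalka's bound (Grover and Radhakrishnan, 2005; Dohotaru and Høyer, 2009). We purify the rewards as in Zhandry (2019), and we compare the runs through an operator of adversary type (Høyer et al., 2007; Belovs, 2015). The sharp constant comes from letting this operator depend on a parity.

Fix a finite set $S$ and a list $\mathbf b$. Let $\theta_i=\theta(b_i)$ and $m=(u+v)(\min S,\max_ib_i)$. The bound depends on two choices:

- a *cluster* of $M$ indices whose angles lie within $\varepsilon$ of some $\theta_0$;
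- real $S\times(N-1)$ matrices $h,h'$ of operator norm at most 1 that vanish on the columns of the cluster.

View $u$ and $v$ as the matrices with entries $u(a,b_i)$ and $v(a,b_i)$, and write $\circ$ for the entrywise product. Define
$$g_0=h\circ u+h'\circ v,\qquad g_1=h\circ v+h'\circ u,$$
$$C'=\|g_0\mathbf 1\|,\qquad F^2=\sum_{a,i}\sin^2(\theta_i-\theta_0)\big(g_0(a,i)^2+g_1(a,i)^2\big).$$
By (2), $h\circ u=\sum_{j\text{ even}}\operatorname{diag}(\mathbf t_\cdot(j))\,h\,\operatorname{diag}(\mathbf w_\cdot(j))$, and similarly for the other three products. Monotonicity of the factors gives $\|g_0\|,\|g_1\|\le m$.

Our aim is to bound the success probability by $\sigma(n/C')$ plus an error. We may assume that $n\le C'$ and that $\eta=m/C'+F/\sqrt M$ is small.

**The table.** Let every $\nu_x$ be uniform, with a fixed $O_e$. Draw the values $f(x,y)$ independently from Bernoulli laws with prescribed means $a_x$. Let $R_\theta$ be the plane rotation by $\theta$, and put $Z_\theta=R_\theta^{-1}\operatorname{diag}(1,-1)R_\theta$.

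Store each $f(x,y)$ in a qubit in state $R_{\theta(a_x)}|0\rangle$, and change basis. The averaged output law is then that of a *table run*: a table of qubits indexed by $X\times Y$ starts in $|0\cdots0\rangle$, and a query at $(x,y)$ applies $Z_{\theta(a_x)}$ to qubit $(x,y)$.

Bounds on table runs transfer to bandits with exactly the prescribed means. Indeed, as $|Y|\to\infty$, the row averages of $f$ tend to the $a_x$ in probability. Reweight $\nu_x$ on the two level sets of $f(x,\cdot)$ to make the mean exact. This changes $O_e$ by a rotation that tends to the identity, and the number of calls to $O_e^{\pm1}$ stays bounded. So the success probability changes by $o(1)$.

It therefore suffices to bound, for each $Y$, the success of table runs averaged over assignments of the means. Since $\|Z_\theta-Z_{\theta'}\|=2|\sin(\theta-\theta')|$, moving all cluster angles to $\theta_0$ changes this success by $O(\varepsilon C')$. We make that change.

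**Two runs.** Introduce a label $0$ with angle $\theta_0$, and give $h,h',g_0,g_1$ a zero column for it. The *null run* has no best arm. A hidden register holds the uniform superposition of the bijections $\pi:X\to\{0,\dots,N-1\}$, and arm $x$ has angle $\theta_{\pi(x)}$. Let $\xi^s$ be its state just before query $s+1$, with $\xi^n$ the final state.

The *planted run* is a direct sum over the position $x$ of the best arm. In summand $x$, one hidden register holds the uniform superposition of the bijections $\pi':X\setminus\{x\}\to\{1,\dots,N-1\}$. Another holds the best mean $a\in S$, with amplitude vector $g_0\mathbf 1/C'$. The summands have equal weight. Let $\Xi^s$ be the state of this run.

Define the unitary $T_x|\pi\rangle=|\pi'\rangle|\pi(x)\rangle$, where $\pi'$ is obtained by deleting $x$ and giving its label to the arm labelled $0$, if that arm is not $x$. Let $\Gamma_x$ act on the last register as $g_0$ if row $x$ of the table has even Hamming weight, and as $g_1$ otherwise. Put
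$$\Phi^s=\frac1{C'}\bigoplus_x\Gamma_xT_x\xi^s .$$
Then $\Phi^0=\Xi^0$. Let $\Pi_x$ project the action register on $x$, and let $\Pi=\bigoplus_x\Pi_x$. Since $\|\Gamma_x\|\le m$ and $\sum_x\|\Pi_x\xi^s\|^2=1$,
$$\|\Pi\Phi^s\|\le m/C'.\tag{3}$$

**One query.** The operations between queries commute with $\Gamma_xT_x$. Let $O^{\rm pl}=\bigoplus_xO^{\rm pl}_x$ be the planted query, and let $\tilde O_x$ be the null query conjugated by $T_x$. On $|\pi'\rangle|i\rangle$, the operator $\tilde O_x$ gives label $i$ to $x$ and labels $\pi'$ to the other arms, with one exception: the arm $\pi'^{-1}(i)$, if it exists, has label $0$. Let $\bar O_x$ be the same operator without the exception. A query sends $\Phi^s$ to $O^{\rm pl}\Phi^s+e+e'$, where
$$e=\frac1{C'}\bigoplus_x(\Gamma_x\bar O_x-O_x^{\rm pl}\Gamma_x)T_x\xi^s,\qquad e'=\frac1{C'}\bigoplus_x\Gamma_x(\tilde O_x-\bar O_x)T_x\xi^s .$$

Only queries to arm $x$ contribute to summand $x$ of $e$, so $\Pi e=e$. Consider a query at $(x,y)$ when the rest of row $x$ has even weight. Fix an entry $(a,i)$ and put $\alpha=\theta(a)$. By (1), the lower and upper off-diagonal entries of $R_\alpha\operatorname{diag}(g_0,g_1)R_{\theta_i}^{-1}$ are $h$ and $-h'$. Hence
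$$\begin{pmatrix}g_0&0\\0&g_1\end{pmatrix}Z_{\theta_i}-Z_\alpha\begin{pmatrix}g_0&0\\0&g_1\end{pmatrix}=2R_\alpha^{-1}\begin{pmatrix}0&h'\\h&0\end{pmatrix}R_{\theta_i}.$$
Assembled over all $(a,i)$, the right side is twice a contraction between two unitaries. If the rest of the row has odd weight, $h$ and $h'$ are exchanged. So summand $x$ has norm at most $2\|\Pi_x\xi^s\|/C'$, and
$$\|e\|\le2/C'.\tag{4}$$

Only queries to the arm $x'$ with $\pi(x')=0$ contribute to $e'$. The labels with angle $\theta_0$ are exchangeable in the null run, so this part of $\xi^s$ has squared norm at most $1/M$. Split it according to $\pi$. In summand $x$ the pieces have orthogonal images, because $(x',\pi')$ determines $\pi$. With $i=\pi(x)$, the operator $\Gamma_x(\tilde O_x-\bar O_x)T_x$ multiplies the squared norm of a piece by at most
$$4\sin^2(\theta_i-\theta_0)\sum_a\big(g_0(a,i)^2+g_1(a,i)^2\big).$$
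As $x$ varies, $i$ takes each value once. Therefore
$$\|e'\|\le\frac{2F}{C'\sqrt M}.\tag{5}$$

**The angle.** By (3), (4) and $\Pi e=e$, adding $e$ changes the squared norm by $O(m/C'^2)$. With (5), this gives $\|\Phi^s\|=1+O(\eta)$ for all $s\le n$. Each query thus increases the angle between $\Phi^s$ and $\Xi^s$ by at most
$$\arcsin\frac{\|e\|+\|e'\|}{\|\Phi^s\|}\le\frac{2+O(\eta)}{C'}.$$
By (3), $\Phi^n$ makes an angle $O(\eta)$ with $\ker\Pi$. Hence $\arcsin\|\Pi\Xi^n\|\le2n/C'+O(\eta)$. The average success probability is $\|\Pi\Xi^n\|^2$, so we have proved the following.

**Lemma 1.** *For every cluster and all $h,h'$ as above with $C'>0$,*
$$P_n(S,\mathbf b)\le\sigma(n/C')+O\!\left(\frac m{C'}+\frac F{\sqrt M}+\varepsilon C'\right).$$

## 4. Amplitude Amplification with a Memory

QBAI alternates $O_f$ with the reflection about $\Psi=N^{-1/2}\sum_x|x\rangle|\psi_x\rangle$, and so amplifies the rewarded states of all arms together. We replace this reflection by one that amplifies the best arm alone. Two reflections analysed through witness vectors are familiar from span programs (Reichardt, 2011), and approximately invariant planes from generalised search (Tulsi, 2012). Here the analysis must lose no constant factor.

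Write $s_x=\sqrt{a_x}$ and $c_x=\sqrt{1-a_x}$. Let $\psi_x^1$ and $\psi_x^0$ be the normalised rewarded and unrewarded parts of $|x\rangle|\psi_x\rangle$. From now on we use the notation
$$\psi_x=s_x\psi_x^1+c_x\psi_x^0,\qquad\psi_x^\perp=c_x\psi_x^1-s_x\psi_x^0 .$$
If a part is missing, we adjoin a state of probability zero to $Y$ for the analysis. This does not change the run.

The agent has a memory $\mathcal W$ with basis $|j\rangle$, where $j\in\{0,1\}$ or $j\in\mathbb N$. It applies the reward oracle in the form $O=(-1)^j\otimes O_f$. A flag qubit, when set, replaces $O$ by $-I$. Let $d$ be the image under $O_e$ of a fixed basis state with the flag set. All other vectors below have the flag unset.

Call a vector *positive* if $O$ fixes it and *negative* if $O$ negates it. Put $\mathcal K_x=\mathcal W\otimes\operatorname{span}(\psi_x^0,\psi_x^1)$.

A *design* is a family of real vectors $\chi_j\in\mathcal W$. For a coefficient vector $\zeta\in\mathcal W$ and a number $k\ge0$, define
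$$z_x(\zeta)=\sum_{j\text{ even}}\zeta_j\,\chi_j\otimes\psi_x+\sum_{j\text{ odd}}\zeta_j\,\chi_j\otimes\psi_x^\perp,$$
$$\Lambda_k=\Big\{\sum_xz_x(\zeta^x)+\delta d\ :\ \sum_x\zeta_0^x+k\delta=0\Big\},\qquad G_k=(I-2\Pi_{\Lambda_k})\,O .$$
In both of our designs the sums converge and $\Lambda_k$ is closed.

The operator $G_k$ costs one round. After applying $O_e^{-1}$, the part of $\Lambda_k$ made of even terms and $d$ is a known subspace. The odd part lies in the known subspace $\overline{\operatorname{span}}\{\chi_j:j\text{ odd}\}\otimes\mathbb C^X\otimes|0\rangle^\perp$. Negating these two subspaces and applying $O_e$ acts as $I-2\Pi_{\Lambda_k}$ on the invariant space $\mathbb Cd\oplus\bigoplus_x\mathcal K_x$.

> **Algorithm 1: Amplitude amplification with a memory**
>
> **Data:** a design, numbers $\hat W$ and $\kappa$, a number of rounds $n$
>
> **Result:** a recommended arm
>
> 1. Prepare $d$ and set $k=\sqrt{\hat W/\kappa}$.
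> 2. Apply $G_k$ for $n_1=\min\{n,\lfloor\pi\hat W/(4k)\rfloor\}$ rounds.
> 3. Apply $G_0$ for $n_2=\min\{n-n_1,\lfloor\pi\hat W/4\rfloor\}$ rounds.
> 4. Measure the action register.

We analyse the algorithm under three hypotheses.

- **(W1)** For each $x\ne x^*$, there are a positive $w_x\in\mathcal K_x$ and a negative $\tau_x\in\mathcal K_x$ such that $\langle w_x,z_x(\zeta)\rangle=\zeta_0$ for all $\zeta$, and $w_x+\tau_x$ is in the range of $z_x$.
- **(W2)** There are a negative $t$ in the range of $z_{x^*}$ and a positive $w_*\in\mathcal K_{x^*}$ such that $\langle t+w_*,z_{x^*}(\zeta)\rangle=\zeta_0$ for all $\zeta$.
- **(W3)** With $w_0=\sum_{x\ne x^*}w_x$, $\tau=\sum_{x\ne x^*}\tau_x$ and $W=\|w_0\|$, we have $\kappa\ge\max\{1,\|w_*\|,\|\tau\|/W\}$. Moreover, $\|t\|$ and $\hat W/W$ are within $\eta$ of 1.

We may assume that $\eta$ and $\gamma=\sqrt{\kappa/W}$ are small. For either value of $k$ used by the algorithm, put
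$$w=w_0+w_*,\qquad T=t+kd,\qquad r=\|T\|,\qquad T'=T-(r/W)^2\tau .$$
Then $r\ge1/2$ and $r\kappa/W=O(\gamma)$. The inner product of $w+T$ with $\sum_xz_x(\zeta^x)+\delta d$ is $\sum_x\zeta^x_0+k\delta$. Hence
$$w+T\perp\Lambda_k,\qquad T-(r/W)^2(w_0+\tau)\in\Lambda_k.\tag{6}$$
The second vector lies in $\Lambda_k$ because it has the required form and its inner product with $w+T$ is $r^2-r^2=0$.

The vector $w$ is positive and $T'$ is negative. Their norms satisfy
$$\|w\|^2=W^2\big(1+O(\kappa^2/W^2)\big),\qquad\|T'\|^2=r^2\big(1+O(r^2\kappa^2/W^2)\big).$$
Let $\tan\varphi=\|T'\|/\|w\|$, so that $\varphi=(1+O(\gamma))\,r/W$. The orthogonal vectors $w+T'$ and $T'-(\tan^2\varphi)\,w$ have norms at least $W$ and $r$. They differ from the two vectors in (6) by $O(r^2\kappa/W)$ and $O(r^3\kappa/W^2)$ respectively.

On the plane of $w$ and $T'$, therefore, $I-2\Pi_{\Lambda_k}$ is within $O(r^2\kappa/W^2)$ of the reflection about $w+T'$. On the same plane, $O$ is the reflection about $w$. So $G_k$ rotates the plane by $2\varphi$, from $w$ towards $T'$, with that error. Over $O(W/r)$ rounds the errors sum to $O(\gamma)$. Also, $T'/\|T'\|$ is within $O(\gamma)$ of $T/r$.

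If step 2 exhausts the budget, then $\sigma(n/W)=O(\gamma)$ and there is nothing to prove. Otherwise, $d$ is within $O(\gamma)$ of $T/r$ in that step, and the total rotation is $\pi/2+O(\eta+\gamma)$. The state therefore ends within $O(\eta+\gamma)$ of $-w/\|w\|$, after only $O(\gamma W)$ rounds.

The vector $w$ does not depend on $k$, so step 3 continues from this state. Up to sign, it produces amplitude $\sin(2n_2/W)+O(\eta+\gamma)$ on $t/\|t\|$, which is supported on the best arm. We obtain the following.

**Lemma 2.** *Under (W1)–(W3), Algorithm 1 recommends the best arm with probability at least $\sigma(n/W)-O(\eta+\sqrt{\kappa/W})$.*

## 5. Optimal Quantum Best Arm Identification

Both of our designs have a common form. Split $\zeta\in\mathcal W$ into its even and odd coordinates, $\zeta=\zeta^{\rm e}+\zeta^{\rm o}$. The isometries
$$J_x^-\zeta=\zeta^{\rm e}\otimes\psi_x^1+\zeta^{\rm o}\otimes\psi_x^0,\qquad J_x^+\zeta=\zeta^{\rm e}\otimes\psi_x^0-\zeta^{\rm o}\otimes\psi_x^1$$
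have negative and positive ranges respectively. In each design we will have
$$z_x(\zeta)=J_x^-LE_x\zeta+J_x^+LD_x\zeta,\tag{7}$$
where $L$ is symmetric and preserves parity. When $D_x$ and $L$ are invertible, (W1) holds with
$$w_x=J_x^+L^{-1}D_x^{-\top}|0\rangle,\qquad\tau_x=J_x^-LE_xD_x^{-1}L^{-2}D_x^{-\top}|0\rangle.\tag{8}$$

### 5.1 Known Best Mean

**The algorithm.** Take a memory of one qubit. With $s_*=\sqrt{a^*}$ and $c_*=\sqrt{1-a^*}$, let
$$l_0=\sqrt{U/C},\quad l_1=\sqrt{V/C},\quad L=\operatorname{diag}(l_0,l_1),\quad\chi_0=L\binom{s_*}{c_*},\quad\chi_1=L\binom{c_*}{-s_*}.$$
Expanding $z_x$ gives (7) with
$$E_x=\begin{pmatrix}s_*s_x&c_*c_x\\c_*c_x&s_*s_x\end{pmatrix},\qquad D_x=\begin{pmatrix}s_*c_x&-c_*s_x\\-c_*s_x&s_*c_x\end{pmatrix}.$$
For $x\ne x^*$, equation (1) gives $D_x^{-\top}|0\rangle=(u_x,v_x)$ and $\|D_x^{-1}\|\le m$. Also $\|LE_x\|\le1$. So (8) yields
$$W^2=\frac{U^2}{l_0^2}+\frac{V^2}{l_1^2}=C^2,\qquad\|\tau\|^2\le m^2\Big(\frac{U^2}{l_0^4}+\frac{V^2}{l_1^4}\Big)\le2m^2C^2 .$$
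If $V=0$, then every $v_x$ vanishes, and these formulas hold with $0/0=0$.

For (W2), take the unit vector $t=z_{x^*}(1,1)=J^-_{x^*}(l_0,l_1)$. With $\omega=l_0^2c_*^2+l_1^2s_*^2$, we find
$$\langle t,z_{x^*}(\zeta)\rangle=\zeta_0-\omega(\zeta_0-\zeta_1),\qquad\langle J_{x^*}^+(l_0,-l_1),z_{x^*}(\zeta)\rangle=s_*c_*(\zeta_0-\zeta_1).$$
If $a^*=1$, then $\omega=0$ and we take $w_*=0$. Otherwise we take $w_*=\frac{\omega}{s_*c_*}J^+_{x^*}(l_0,-l_1)$, whose norm is $l_0^2c_*/s_*+l_1^2s_*/c_*$.

By (1), both $1/s_*$ and $1/c_x$ are at most $m$ for $x\neq x^*$. Moreover,
$$l_1^2\le\frac VU\le\max_{x\ne x^*}\frac{c_*s_x}{s_*c_x}\le\frac{mc_*}{s_*}.$$
Thus $\|w_*\|\le2m$, and Lemma 2 applies with $\hat W=C$, $\kappa=2m$ and $\eta=0$. When only the best arm ever pays, $G_0$ is the iterate of QBAI on the memory state $|0\rangle$.

**The converse.** We may assume that $\eta=(m/C)^{1/5}$ is small. Put $M=\lceil\eta^{-2}\rceil$ and $\varepsilon=\eta/C$. Order the suboptimal arms so that $\delta_i=\theta(a^*)-\theta_i$ is nondecreasing. Then $\delta_1\ge1/m$ and $u_i+v_i\le\pi/(2\delta_i)$.

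Let $\ell$ be the first index with $\delta_{\ell+M-1}-\delta_\ell\le\varepsilon$, and put $\ell=N$ if there is none. Every index $i<\ell+M$ satisfies $\delta_i\ge\delta_1+\varepsilon\lfloor(i-1)/M\rfloor$. Therefore
$$\sum_{i<\ell+M}(u_i+v_i)^2=O\big(M(m^2+m/\varepsilon)\big)=O(\eta^2C^2).\tag{9}$$
The sum over all $i$ is at least $C^2/2$, so $\ell<N$. We take the cluster $\{\ell,\dots,\ell+M-1\}$, with $\theta_0=\theta_\ell$.

Let $h$ and $h'$ be the unit row vectors proportional to $u$ and $v$ restricted to $i\ge\ell+M$. Take $h'=0$ if the second restriction vanishes. By (9), $(1-O(\eta))C\le C'\le C$.

For $i\ge\ell+M$ we have $0\le\theta_0-\theta_i\le\delta_i$, while $|g_0(i)|$ and $|g_1(i)|$ are at most $\max\{|h_i|,|h_i'|\}/\sin\delta_i$. Hence $F\le2$, and all three error terms in Lemma 1 are $O(\eta)$. The two bounds together give our first theorem.

**Theorem 1.** *For every best mean $a^*$, every list $\mathbf b$ of smaller means, and every $n$,*
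$$\sigma(n/C)-O\big((m/C)^{1/2}\big)\ \le\ P_n(\{a^*\},\mathbf b)\ \le\ \sigma(n/C)+O\big((m/C)^{1/5}\big).$$
*The left side is attained by an algorithm that knows only $a^*$, $U$, $V$ and $m$.*

The gaps and the means may vary arbitrarily with $N$. Some error term is necessary: with two arms, guessing succeeds with probability $1/2$, whereas $\sigma(0)=0$.

To relate $C$ to the classical complexity, let $\bar a=H_1^{-1}\sum_{x\ne x^*}a_x\Delta_x^{-2}$. Then $C=\sqrt{H_1}\sin(\theta(a^*)+\theta(\bar a))$. As $m/C\to0$, the budget needed for vanishing error is therefore
$$\Big(\frac\pi4+o(1)\Big)\sqrt{H_1}\,\sin\big(\theta(a^*)+\theta(\bar a)\big).$$
For example, if $a^*=0.6$ and the other means are spread evenly over $[0,0.5]$, this budget is about $3.21\sqrt N$.

We can now measure QBAI against the optimum. It succeeds with probability $q=a^*/\sum_xa_x$ after about $\frac\pi4\sqrt{qN/a^*}$ rounds. Let $N\to\infty$, with $q$ and all ratios $\Delta_x/a^*$ bounded below. With constants depending on these bounds, $u_x^2=(1+O(a_x/a^*))/a^*$ and $v_x^2=O(a_x/a^{*2})$. So $C\sim\sqrt{N/a^*}$ and $m/C\to0$.

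At the budget of QBAI, the optimal success probability is thus
$$\sin^2\!\Big(\frac\pi2\sqrt q\Big)+o(1).$$
The limit exceeds $q$ for every $0<q<1$, by a factor of at most $\pi^2/4$. Where QBAI achieves $1/4$, the optimum is $1/2$.

### 5.2 Unknown Best Mean

Fix $b_{\max}<1$ and a compact set $S\subset(b_{\max},1]$ with minimum $a_{\min}$. The suboptimal means lie in $[0,b_{\max}]$, and constants may now depend on $S$ and $b_{\max}$. Choose $\rho$ in (2) with $\tan\theta(b_{\max})<\rho<\tan\theta(a_{\min})$. Then $\mathbf t_a$ and $\mathbf w_b$ decay geometrically, uniformly in $a$ and $b$.

Let $\mu$ be a law on $[0,b_{\max}]$ and $\lambda$ a finitely supported law on $S$. Let $K_u,K_v:L^2(\mu)\to L^2(\lambda)$ be the integral operators with kernels $u$ and $v$. Writing $\|\cdot\|_1$ for the trace norm and $\mu_{\mathbf b}$ for the empirical law of $\mathbf b$, define
$$c(\mu)=\sup_\lambda\big(\|K_u\|_1+\|K_v\|_1\big),\qquad C(S,\mathbf b)=\sqrt{N-1}\;c(\mu_{\mathbf b}).$$
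For $S=\{a^*\}$ this is the constant $C$ of Theorem 1. Since $u\ge1$, and by (2),
$$1\le c(\mu)\le\frac1{\sin(\theta(a_{\min})-\theta(b_{\max}))}.\tag{10}$$
The upper bound is attained when $\mu$ is concentrated at $b_{\max}$.

**The converse.** Choose $\lambda$ attaining $C(S,\mathbf b)$ to within 1, and restrict the best mean to its support. With $M=\lceil N^{1/3}\rceil$, the pigeonhole principle gives a cluster with $\varepsilon=O(M/N)$. In the matrices $(\sqrt{\lambda(a)}\,u(a,b_i))$ and $(\sqrt{\lambda(a)}\,v(a,b_i))$, set the cluster columns to zero. Their trace norms then sum to at least $C(S,\mathbf b)-O(M)$.

By (2), each matrix is within trace distance 1 of a matrix of rank $R=O(\log N)$. Form $h$ and $h'$ from the two matrices by replacing the nonzero singular values among the $R$ largest by 1, and all others by 0. Then
$$C'\ge\langle\sqrt\lambda,g_0\mathbf 1\rangle\ge C(S,\mathbf b)-O(M),\qquad C'\le m\sqrt N,\qquad F^2\le4m^2R.$$
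The error in Lemma 1 is therefore $O(N^{-1/6}\sqrt{\log N})$.

**The design.** Let the memory be a counter, $\mathcal W=\ell^2(\mathbb N)$. Call an operator $Q$ *admissible* if it is real, positive definite, preserves parity, and is a multiple of the identity outside a finite block. With $L=Q^{1/2}$ and $|{-1}\rangle=0$, set
$$\chi_j=L\big((-1)^j|j\rangle+\rho^{-1}|j-1\rangle\big).$$
For $Q=I$, this is a version of the walk on a line used by Belovs and Jeffery (2025) to purify one subroutine. The operator $Q$ adapts it to the instance. Outside a finite block the counter moves by at most one per round, so a finite register suffices.

Let $B|j\rangle=|j-1\rangle$. Expanding $z_x$ gives (7) with
$$E_x=s_xI+c_xB/\rho,\qquad D_x=c_xI-s_xB/\rho .$$
For $x\ne x^*$, the difference $c_x-s_x/\rho$ is bounded below by a positive constant. So $D_x^{-1}$ is uniformly bounded, and $D_x^{-\top}|0\rangle=\mathbf w_{a_x}$. Equation (8) gives (W1), with
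$$W^2=\sum_{x\ne x^*}\langle\mathbf w_{a_x},Q^{-1}\mathbf w_{a_x}\rangle .$$

At the best arm, write $\mathbf t=\mathbf t_{a^*}$ and $\vartheta=\langle\mathbf t,Q\mathbf t\rangle$. The kernel of $D_{x^*}$ is spanned by $\zeta^*=s_*\mathbf t$, which satisfies $\zeta_0^*=1$ and $E_{x^*}\zeta^*=\mathbf t$. Take $t=z_{x^*}(\zeta^*)/\vartheta$, whose norm is $\vartheta^{-1/2}$. Then (W2) holds with $w_*=J_{x^*}^+L^{-1}\mathbf y$, provided that
$$D_{x^*}^\top\mathbf y=|0\rangle-E_{x^*}^\top Q\mathbf t/\vartheta .$$
The right side is orthogonal to $\zeta^*$. Since $B^\top$ is an isometry, $D_{x^*}^\top$ is bounded below by $s_*/\rho-c_*>0$, and its range is the orthogonal complement of $\zeta^*$. So $\mathbf y$ exists and is uniformly bounded. In (W3), we can thus take $\kappa$ to depend only on $Q$, $S$ and $b_{\max}$.

**The choice of $Q$.** We claim that, for every $\mu$ and every $\eta>0$, some admissible $Q$ satisfies
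$$\max_{a\in S}|\langle\mathbf t_a,Q\mathbf t_a\rangle-1|\le\eta,\qquad\int\langle\mathbf w_b,Q^{-1}\mathbf w_b\rangle\,d\mu(b)<(1+\eta)\,c(\mu)^2.\tag{11}$$

We use two standard facts. The first is the minimax theorem (Sion, 1958): for a continuous function that is convex in one variable over a convex set and concave in the other over a compact convex set, infimum and maximum commute. The second is a form of Alberti's theorem (Watrous, 2018, Section 3.2): for real positive semidefinite matrices $A_1,A_2$,
$$\inf_{Q\succ0}\big(\operatorname{tr}QA_1+\operatorname{tr}Q^{-1}A_2\big)=2\|A_1^{1/2}A_2^{1/2}\|_1 .$$

Truncate all $\mathbf t_a$ and $\mathbf w_b$ at a common length, so that the tails have squared norm at most $\epsilon$. This changes $\|K_u\|_1+\|K_v\|_1$ by at most $\epsilon$. For the truncated vectors and a parity-preserving $Q'\succ0$, consider
$$\int\langle\mathbf t_a,Q'\mathbf t_a\rangle\,d\lambda+\int\langle\mathbf w_b,Q'^{-1}\mathbf w_b\rangle\,d\mu .$$
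This is convex in $Q'$ and affine in $\int\mathbf t_a\mathbf t_a^\top d\lambda$, which ranges over a compact convex set. By (2) and Alberti's theorem on each parity block, its infimum over $Q'$ is at most $2c(\mu)+2\epsilon$.

The minimax theorem now gives $Q=Q'\oplus I$ such that, for the full vectors,
$$\max_{a\in S}\langle\mathbf t_a,Q\mathbf t_a\rangle+\int\langle\mathbf w_b,Q^{-1}\mathbf w_b\rangle\,d\mu\le2c(\mu)+6\epsilon .$$
Rescale $Q$ so that the maximum is 1. The product of the two terms is unchanged, so the integral becomes at most $(c(\mu)+3\epsilon)^2$.

It remains to equalise the values on $S$. As $\mathbf r$ ranges over finitely supported vectors on the even coordinates, $\sqrt a\,\langle\mathbf r,\mathbf t_a\rangle$ ranges over all polynomials in $(1-a)/a$. By Weierstrass's theorem, we can make $\langle\mathbf r,\mathbf t_a\rangle^2$ approximate $1-\langle\mathbf t_a,Q\mathbf t_a\rangle$ uniformly on $S$. Replacing $Q$ by $Q+\mathbf r\mathbf r^\top$ can only decrease its inverse. For small $\epsilon$, this proves (11).

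**Learning the other means.** For fixed $\lambda$, both trace norms are weakly continuous in $\mu$, so $c$ is lower semicontinuous. The laws $\mu$ for which a given $Q$ satisfies (11) therefore form an open set. By compactness, for each $\eta$ a finite family of operators $Q$ covers all laws.

The agent draws $\lceil N^{1/8}\rceil$ random arms and samples each of them $\lceil N^{1/8}\rceil$ times. A sample costs one controlled call to $O_f$. It caps the empirical means at $b_{\max}$ and uses them to estimate $W$ for each $Q$ in the family.

The functions $b\mapsto\langle\mathbf w_b,Q^{-1}\mathbf w_b\rangle$ are continuous and positive. So, with probability $1-o(1)$ uniformly over instances, all the estimates have relative error at most $\eta$. The agent runs Algorithm 1 with the $Q$ whose estimate is smallest, and then $W\le(1+O(\eta))\,C(S,\mathbf b)$.

Sampling costs $O(N^{1/4})$ rounds, which changes $\sigma$ by $o(1)$. Lemma 2 gives success probability at least $\sigma(n/C(S,\mathbf b))-O(\eta)-o(1)$. Letting $\eta$ tend to zero slowly with $N$ completes the proof of our second theorem.

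**Theorem 2.** *Fix $b_{\max}<1$ and a compact set $S\subset(b_{\max},1]$. As $N\to\infty$, uniformly in $n$ and in $\mathbf b\in[0,b_{\max}]^{N-1}$,*
$$P_n(S,\mathbf b)=\sigma\big(n/C(S,\mathbf b)\big)+o(1).$$
*An algorithm that depends only on $S$, $b_{\max}$, $N$ and $n$ attains this for all $\mathbf b$ simultaneously.*

One consequence concerns search on bounded-error inputs. Take $S=[1-\epsilon,1]$ and $b_{\max}=\epsilon<1/2$. By (10), the optimal worst-case success probability is $\sigma((1-2\epsilon)n/\sqrt N)+o(1)$. For a unique solution, and counted in rounds, the sharp form of the $O(\sqrt N)$ bound of Høyer et al. (2003) is therefore $\frac\pi4\sqrt N/(1-2\epsilon)$.

Another consequence is that uncertainty about the best mean has a price, even when the alternatives are all larger than $a_{\min}$. Suppose that $\mu$ is not a point mass and that $S$ contains some $a>a_{\min}$. The ratio $u(a,b)/u(a_{\min},b)$ is injective in $b$, so these two functions are linearly independent in $L^2(\mu)$.

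Start with $\lambda$ concentrated at $a_{\min}$ and move mass $\epsilon$ to $a$. In rank two, $\|K_u\|_1^2=\operatorname{tr}K_uK_u^*+2\sqrt{\det K_uK_u^*}$. So $\|K_u\|_1$ gains order $\sqrt\epsilon$, while $\|K_v\|_1$ loses at most $O(\epsilon)$. Hence $c(\mu)$ is strictly larger than it would be for any single known best mean in $S$.

## 6. Conclusion

Quantum best arm identification with many arms obeys the same sine-squared law as Grover search, with $\sqrt N$ replaced by an explicit function of the means. Plain amplitude amplification falls short of this law. A version with a memory attains it, and no algorithm exceeds it beyond the stated error terms.

The results have limits. The errors are additive, so they do not describe very small probabilities of success or failure. We count reward calls and not gates, and the lower bound uses a large set of internal states. Three questions remain: (i) Is the true error in Theorem 1 of order $m/C$? (ii) Does Theorem 2 hold when the gap shrinks with $N$? (iii) What replaces $C$ when rewards take more than two values?
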